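# On the Limits of Monte Carlo Feature Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a model over a symmetry group lowers the KL term of its PAC-Bayes bound by an amount called the symmetrization gap. In practice the average runs over $k$ random group elements, and Lyle et al. (2020) state that the KL term decreases as $k$ grows. We determine how much of the gap such an average can recover. For every compact group, prior and posterior, the recovered fraction tends to zero. For linear models with isotropic Gaussian priors and posteriors it is at most $C/\sqrt k$ in expectation, with $C$ universal, and this rate is optimal. We also identify the amount of added noise that restores the gain. The main tool is a Littlewood–Offord inequality for all compact groups: in any nontrivial irreducible representation, the expected proportion of singular values of a sum of $k$ random elements that lie in $[0,t]$ is $O((1+t)/\sqrt k)$. In least squares, it implies that sampled feature averaging obtains at most an $O(1/\sqrt k)$ share of the benefit of invariance, whereas data augmentation with the same elements obtains the share $1-1/k$.

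## 1 Introduction

Feature averaging (FA) makes a predictor invariant by averaging it over a group. Many predictors have the same average, so the model is compressed. Lyle et al. (2020) measure this compression by the drop in the KL term of a PAC-Bayes bound. It is their main reason for preferring FA to data augmentation (DA).

Large groups force the average to be taken over $k$ sampled transformations, which we call *views*. Proposition 8 of Lyle et al. states that the KL term is almost surely non-increasing in $k$, and they conclude that their ranking of the methods survives sampling. They do not bound the size of the improvement. How many views recover half of the gap? Is sampling more effective for some groups than for others?

Our answer is that **sampled averaging approximates the invariant predictor well, but hardly compresses the model**. The monotonicity statement is false except when the improvement is zero for every $k$. We replace it by lower bounds on the KL term with optimal dependence on $k$.

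**Table 1.** Expected fraction of the benefit of exact averaging that $k$ random views recover. Here $m$ is the sum of the dimensions of the nontrivial irreducible representations.

| Setting | Fraction | Result |
|---|---|---|
| KL, any model, compact group | tends to $0$ | Theorem 3 |
| KL, any model, connected group | exactly $0$ | Theorem 3 |
| KL, any model, finite group | $\le\min\{1,Cm/\sqrt k\}$, sharp | Theorem 3 |
| KL, isotropic Gaussian model | $\le C/\sqrt k$, sharp | Theorem 4 |
| Same, equal variances, added noise $\tau$ | $\le C(k^{-1/2}+\tau\sqrt k)$, sharp | Theorem 4 |
| KL, Gaussian prior, added noise $\tau$ | $\ge k\tau^2/(1+k\tau^2)$ | Proposition 5 |
| Asymptotic least squares risk | FA: $\le C/\sqrt k$; DA: $1-1/k$ | Proposition 6 |

### 1.1 Summary of Results

**Random averages are nearly injective** (Section 3). We bound the number of small singular values of a sum of random group elements. The bound holds for every $k$, with a constant independent of the group and the dimension, and it reaches the smallest possible scale (Theorem 1). This is the main technical result.

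**The symmetrization gap is lost** (Section 4). Theorem 3 covers arbitrary priors and posteriors, including those on neural networks. Theorem 4 gives a dimension-free rate for Gaussian priors, which is stable under perturbation of the averaged weights. Noise of relative size $1/\sqrt k$ is necessary and sufficient to recover a constant fraction of the gap for well-conditioned Gaussian posteriors.

Section 5 shows that the loss also appears in the actual risk. Proofs are in Appendix A, and the examples that establish sharpness are in Appendix B.

## 2 Background

Let $\mathcal G$ be a compact metrizable group with normalized Haar measure $\lambda$, acting continuously on a compact metric space $\mathcal X$. It acts on $F=C(\mathcal X,\mathbb R)$ by $\pi(g)f(x)=f(g^{-1}x)$. For independent views $G_1,G_2,\ldots\sim\lambda$, define
$$
S=\int\pi(g)\,\lambda(dg),\qquad S_k=\frac1k\sum_{j=1}^k\pi(G_j).
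$$
As in Proposition 8 of Lyle et al., the views are drawn once and the predictor is $S_kf$. An unsubscripted $\mathbb E$ averages over the views. The letter $C$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

A **linear model** is a $p$-dimensional subspace of $F$ preserved by $\pi$. We identify it with $\mathbb R^p$ using a basis in which $\pi$ is orthogonal. Then $S$ is the orthogonal projection onto the invariant subspace, whose dimension we call $p^\circ$.

### 2.1 Symmetrization Gaps

Fix a prior $P$ and a posterior $Q$ on $F$ with $\mathrm{KL}(Q\|P)<\infty$. The posterior may depend on training data but not on the views, as when averaging is done at test time. Writing $SQ$ for the image of $Q$ under $S$, the **exact** and **sampled gaps** are
$$
\Delta=\mathrm{KL}(Q\|P)-\mathrm{KL}(SQ\|SP),\qquad
\Delta_k=\mathrm{KL}(Q\|P)-\mathrm{KL}(S_kQ\|S_kP).
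$$
An upper bound on $\Delta_k$ is a lower bound on the KL term of the averaged model.

Since $SS_k=S$, data processing gives $0\le\Delta_k\le\Delta$. This part of Proposition 8 of Lyle et al. is correct. Its further claim, $\Delta_k\le\Delta_{k+1}$, does not follow from data processing, because $S_{k+1}f$ need not be a function of $S_kf$.

Later work quantified the benefit of exact averaging in regression (Elesedy and Zaidi, 2021) and extended the exact gap to non-compact groups (Beck and Ochs, 2025). Tahmasebi and Weber (2025) showed that $O(\log|\mathcal G|)$ views give approximate invariance, while exact invariance can require the whole group. Tahmasebi et al. (2026) showed that the mean squared error of sampled averaging decays as $1/k$. These last two results concern how close $S_k$ is to $S$. Compression depends instead on the kernel of $S_k$ and its smallest singular values.

### 2.2 Sums of Random Group Elements

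For the group $\{\pm1\}$, the relevant fact is that a sum of $k$ random signs lies in $[-t,t]$ with probability $O((1+t)/\sqrt k)$, the basic case of the Littlewood–Offord inequality (Erdős, 1945). The non-abelian inequalities of Tiep and Vu (2016) concern products rather than sums. The theorem of Alon and Roichman (1994) concerns sums over arbitrary finite groups, but controls the largest nontrivial singular value.

The closest results we know are resolvent estimates for the sum divided by $\sqrt k$, at distance $y$ from the real axis. The general Gaussian comparison of Brailovskaya and van Handel (2024) has an error term of order $k^{-1/2}y^{-4}$. For permutation matrices, the local law of Basak et al. (2018, Theorem 2.6) requires $y\gg k^{-1/6}$. Those results are two-sided and allow deterministic shifts. Ours is an upper bound at the origin, but it reaches $y=k^{-1/2}$ for every group, with no relation required between $k$ and the dimension.

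## 3 Random Averages Are Nearly Injective

**Theorem 1.** *Let $\rho$ be a nontrivial irreducible unitary representation of $\mathcal G$ of dimension $D$. Let $N(t)$ be the number of singular values of $A=\sum_{j=1}^k\rho(G_j)$ in $[0,t]$. For all $k\ge1$ and $t\ge0$,*
$$
\frac{\mathbb E\,N(t)}D\le C\,\frac{1+t}{\sqrt k}.
$$

For a $\pm1$-valued character and even $k$, the bound is attained up to a constant throughout $0\le t\le\sqrt k$.

Two regimes must be handled together. When $D\gg\sqrt k$, we must count many singular values in a window no wider than the norm of a single summand. When $D\ll\sqrt k$, we must show that the window is usually empty. The proof uses a test function with two scales, one for the window and one for the spacing $\sqrt k/D$.

Invariance of Haar measure turns the count into a bound in every direction.

**Corollary 2.** *In a linear model, let $\Pi_t$ project onto the span of those right singular vectors of $S_k|_{\ker S}$ whose singular values are at most $t$. Then*
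$$
\mathbb E\,\Pi_t\preceq C\big(k^{-1/2}+t\sqrt k\big)(I-S).
$$
*In particular, $\mathbb E\operatorname{rank}S_k\ge p-C(p-p^\circ)/\sqrt k$.*

For the regular representation, this says that a random Cayley digraph of degree $k$ on *any* finite group has expected nullity at most $C|\mathcal G|/\sqrt k$. The groups $\mathbb Z_2^r$ attain this order for every even $k$. Randomness is essential: if the views list a subgroup of order $k$, the rank is only $|\mathcal G|/k$.

## 4 Sampling Loses the Symmetrization Gap

### 4.1 Arbitrary Priors and Posteriors

**Theorem 3.** *Let $P,Q$ be as in Section 2.1.*

*(a) $\mathbb E\Delta_k\to0$ as $k\to\infty$.*

*(b) If $\mathcal G$ is connected, then almost surely every $S_k$ is injective on $F$, and so $\Delta_k=0$.*

*(c) If $\mathcal G$ is finite and its nontrivial irreducible representations have total dimension $m$, then $S_k$ is injective with probability at least $1-Cm/\sqrt k$. Hence*
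$$\mathbb E\Delta_k\le\min\{1,Cm/\sqrt k\}\,\Delta.$$

Thus the KL term converges to that of the *unaveraged* model. In particular, $\Delta_k$ can be almost surely non-decreasing only if it is almost surely zero for all $k$.

### 4.2 A Dimension-Free Rate

The dependence on the group in (c) cannot be removed for arbitrary posteriors (Appendix B). It disappears for Gaussian priors and regular posteriors.

One might suspect that injectivity is a fragile property, which any loss of precision would destroy. We therefore also allow noise. In a linear model with prior $P=\mathcal N(\mu,\sigma^2I)$, consider the channel
$$
w\longmapsto S_kw+\tau\sigma(I-S)Z,\qquad Z\sim\mathcal N(0,I).\tag{1}
$$
Given the views, let $\Delta_{k,\tau}$ be the decrease in KL divergence when $Q$ and $P$ pass through (1). Then $\Delta_{k,0}=\Delta_k$ and $0\le\Delta_{k,\tau}\le\Delta$.

**Theorem 4.** *Let $P=\mathcal N(\mu,\sigma^2I)$, $\tau\ge0$ and $\varepsilon=k^{-1/2}+\tau\sqrt k$.*

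*(a) If $Q$ has a positive $C^1$ density $q$ with respect to $P$, then*
$$\mathbb E\Delta_{k,\tau}\le C\varepsilon\,\sigma^2\,\mathbb E_Q\|(I-S)\nabla\log q\|^2.$$

*(b) If $Q$ is Gaussian with covariance at least $a\sigma^2I$, where $0<a\le1$, then $\mathbb E\Delta_{k,\tau}\le C\varepsilon\Delta/a$.*

*(c) If $Q=\mathcal N(\hat w,s^2I)$ for any $s>0$, then*
$$
\mathbb E\,\mathrm{KL}(S_kQ\|S_kP)\ \ge\ \mathrm{KL}(Q\|P)-\frac C{\sqrt k}\,\Delta.
$$

Part (c) includes the permutation-invariant regression example of Lyle et al., in every dimension.

### 4.3 Noise Restores the Gap

**Proposition 5.** *For $P=\mathcal N(\mu,\sigma^2I)$ and every $Q$ with finite KL divergence,*
$$
\mathbb E\Delta_{k,\tau}\ge\frac{k\tau^2}{1+k\tau^2}\,\Delta.
$$

For the posteriors of Theorem 4(b) with $a$ fixed, the threshold is therefore the same for all groups. As $k\to\infty$, the recovered fraction tends to zero if $\tau\sqrt k\to0$ and to one if $\tau\sqrt k\to\infty$. To compress the model, the noise must be as large as the Monte Carlo error of a centered prior draw.

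## 5 Example: Least Squares with Sampled Views

A lower bound on a KL term need not imply one on risk. For least squares we can compare risks directly.

Let $X$ have an invariant law, and take a linear model with a basis $\phi$ that is orthonormal in $L^2(P_X)$. Let $Y=f^*(X)+\xi$, where $f^*$ is an invariant member of the model and $\xi$ is independent of $X$ with mean zero and variance one. Given $n$ independent observations, sampled FA is least squares over the functions $S_kf$. Sampled DA uses the same views and returns a minimizer of $\sum_{i,j}(f(G_j^{-1}X_i)-Y_i)^2$.

For each method, conditionally on the views, $n\|\hat f-f^*\|_{L^2}^2$ has a limit law as $n\to\infty$. Let $\mathcal R$ be the mean of that law, averaged over the views.

**Proposition 6.** *Ordinary least squares has $\mathcal R=p$, and exact FA has $\mathcal R=p^\circ$. With $k$ views,*
$$
\mathcal R_{\rm DA}=p^\circ+\frac{p-p^\circ}k,\qquad
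\mathcal R_{\rm FA}\ge p-C\,\frac{p-p^\circ}{\sqrt k}.
$$

The formula for DA rests on the known $1/k$ identity recalled in Section 2.1. The lower bound for FA is the new part. Once $k$ exceeds a universal constant, DA is strictly better than FA for every compact group and every linear model with $p>p^\circ$.

## 6 Practical Implications and Conclusions

**Do not credit a sampled average with the exact gap.** Sampled averaging can still improve a convex loss through Jensen's inequality. It recovers little of the complexity term unless noise is added or the views are structured.

**With fixed random views, fit least squares by augmentation.** Unregularized training through $S_k$ can undo the averaging.

Our results do not cover training that redraws the views at each step. We have also not optimized $C$, so the rate bounds may be vacuous for small $k$. We do not know whether random signs give the best constant at $t=0$ for even $k$.

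## A Proofs

### A.1 Proof of Theorem 1

Hermitian dilation, leaving out one summand, and bootstrapping over scales are standard in random matrix theory. The additional ingredient here is the test function in Lemma 8.

Let $U=\rho(G_{k+1})$, and put
$$
H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad
V=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad H'=H+V.
$$
The eigenvalues of $H$ are $\pm s_1,\dots,\pm s_D$, where the $s_i$ are the singular values of $A$. Write $\mathbb E_V$ for expectation over $G_{k+1}$ alone and $\|\cdot\|_r$ for Schatten norms. We have $V^2=I$ and, since $\rho$ is nontrivial and irreducible, $\mathbb E_VV=0$.

For Hermitian matrices, $(X+Y)^2\preceq2X^2+2Y^2$. Hence for $a\ge1$,
$$
\tfrac13(H^2+a^2)\preceq H'^2+a^2\preceq3(H^2+a^2).\tag{2}
$$

**Lemma 7.** *For even real functions $u,v$ and an odd real function $\psi$,*
$$
\mathbb E_V\operatorname{Tr}[Vu(H)Vv(H)]=\frac{\operatorname{Tr}u(H)\operatorname{Tr}v(H)}{2D},\tag{3}
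$$
$$
\big|\mathbb E_V\operatorname{Tr}[V\psi(H)V\psi(H)]\big|\le\frac{\operatorname{Tr}\psi(H)^2}D.\tag{4}
$$

*Proof.* An even function of $H$ is block diagonal, with two blocks of equal trace. Schur's lemma gives $\mathbb E_VUXU^*=\mathbb E_VU^*XU=(\operatorname{Tr}X/D)I$, and (3) follows.

The matrix $\psi(H)$ has zero diagonal blocks. If $M$ is its lower left block, then the trace on the left of (4) is $2\operatorname{Re}\operatorname{Tr}(UMUM)$, and $\operatorname{Tr}\psi(H)^2=2\|M\|_2^2$. If $\rho$ is not equivalent to $\bar\rho$, the expectation vanishes by Schur orthogonality. Otherwise $U=J\bar UJ^*$ for a fixed unitary $J$. The relations $\mathbb E_VU_{ab}\bar U_{cd}=\delta_{ac}\delta_{bd}/D$ give
$$\mathbb E_V\operatorname{Tr}(UX\bar UY)=\operatorname{Tr}(XY^\top)/D.$$
Take $X=MJ$ and $Y=J^*M$, and apply Cauchy–Schwarz. ∎

Define a smoothed count of singular values by
$$n_R=2\sum_{i=1}^D(1+s_i^2/R^2)^{-3/4}.$$

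**Lemma 8.** *For $1\le\eta\le R$,*
$$
\frac{\mathbb E[N(\eta/2)^2]}{\eta R}\lesssim\frac{D^2}k+\frac{\mathbb En_R}{R^2}+\frac{\mathbb En_R^2}{R^3}.
$$

*Proof.* **The test function.** Set
$$
c(x)=\max\{-1,\min\{1,x/\eta\}\},\qquad
\omega(x)=\frac1{R+xc(x)},\qquad\psi(x)=c(x)\omega(x).
$$
Then $\psi$ is odd and $x\psi(x)\le1$. Since $|x|-\eta/4\le xc(x)\le|x|$,
$$
\omega(x)\ge\frac1{R+|x|},\qquad|\psi(x)|\le\omega(x)\le\tfrac43(x^2+R^2)^{-1/2}.\tag{5}
$$
Let $c[x,y]=(c(x)-c(y))/(x-y)$, with $c[x,x]=\eta^{-1}\mathbf 1\{|x|\le\eta\}$. Putting the fractions over a common denominator gives
$$
\psi(x)-\psi(y)=(x-y)\big(\kappa(x,y)-\psi(x)\psi(y)\big),\tag{6}
$$
where $\kappa(x,y)=R\,\omega(x)\omega(y)\,c[x,y]\ge0$.

We need two bounds on $\kappa$. The function $xc(x)$ is nonnegative and $2$-Lipschitz, so $\omega(x)/\omega(y)\le1+2|x-y|/R$. Also $c[x,y]\le\min\{1/\eta,2/|x-y|\}$. Therefore
$$
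\kappa(x,y)\le R\,\omega(y)^2(1/\eta+4/R)\le5R\,\omega(y)^2.\tag{7}
$$
If $|y|\le\eta/2$, then for every $x$,
$$c[x,y]\ge\frac1{2(|x|+\eta)},\qquad R\omega(y)\ge\frac12,\qquad\omega(x)\ge\frac{\eta}{R(|x|+\eta)}.$$
Consequently,
$$
\kappa(x,y)\ge\frac\eta{8R(x^2+\eta^2)}\qquad\text{for }|y|\le\eta/2.\tag{8}
$$

**An exact expansion.** Write $\Psi=\psi(H)$ and $\Psi'=\psi(H')$. The $k+1$ summands of $H'$ are exchangeable, and $\mathbb E_V\operatorname{Tr}(V\Psi)=0$. Thus
$$
\mathbb E\operatorname{Tr}[V(\Psi'-\Psi)]=\frac{\mathbb E\operatorname{Tr}[H'\psi(H')]}{k+1}\le\frac{2D}k.\tag{9}
$$
Choose orthonormal eigenbases with $H'e_i'=x_ie_i'$ and $He_j=y_je_j$. For any matrix $X$, write $X_{ij}=\langle e_i',Xe_j\rangle$. Then
$$V_{ij}=(x_i-y_j)\langle e_i',e_j\rangle,\qquad(\Psi'-\Psi)_{ij}=(\psi(x_i)-\psi(y_j))\langle e_i',e_j\rangle.$$
Put $\kappa_{ij}=\kappa(x_i,y_j)$ and define $L$ by $L_{ij}=\kappa_{ij}V_{ij}$. Equation (6) says that $\Psi'-\Psi=L-\Psi'V\Psi$. Using this identity twice,
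$$
\Gamma=\operatorname{Tr}[V(\Psi'-\Psi)]+\operatorname{Tr}(V\Psi V\Psi)+\operatorname{Tr}(VLV\Psi)-\operatorname{Tr}(V\Psi'V\Psi V\Psi),\tag{10}
$$
where $\Gamma=\operatorname{Tr}(VL)=\sum_{i,j}\kappa_{ij}|V_{ij}|^2\ge0$.

**The last three terms.** Let $W=(H^2+R^2)^{-1/2}$. Then $\operatorname{Tr}W^{3/2}=n_R/R^{3/2}$ and, since $RW\preceq I$, also $\operatorname{Tr}W^2\le n_R/R^2$. By (4) and (5),
$$
|\mathbb E_V\operatorname{Tr}(V\Psi V\Psi)|\lesssim\frac{n_R}{DR^2}.\tag{11}
$$

For the next term put $X=V\Psi V$. By (7),
$$
|\operatorname{Tr}(LX)|\le\frac\Gamma2+\frac12\sum_{i,j}\kappa_{ij}|X_{ij}|^2
\le\frac\Gamma2+\frac{5R}2\operatorname{Tr}[V\Psi^2V\omega(H)^2].
$$
The functions $\psi^2$ and $\omega^2$ are even, so (3) and (5) give
$$
\mathbb E_V|\operatorname{Tr}(VLV\Psi)|\le\tfrac12\mathbb E_V\Gamma+C\frac{n_R^2}{DR^3}.\tag{12}
$$

For the last term, recall that $X\mapsto X^{-1/2}$ reverses the order of positive definite matrices. With (2) and (5), this gives $\pm\Psi'\preceq CW$ and $\pm\Psi\preceq CW$. Hence $\Psi'=W^{1/2}B'W^{1/2}$ and $\Psi=W^{1/2}BW^{1/2}$, where $B$ and $B'$ have operator norm at most $C$. With $T=W^{1/2}VW^{1/2}$, Hölder's inequality gives
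$$|\operatorname{Tr}(V\Psi'V\Psi V\Psi)|=|\operatorname{Tr}(TB'TBTB)|\lesssim\|T\|_3^3.$$
The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}(Y^{1/2}XY^{1/2})^r\le\operatorname{Tr}(X^rY^r)$ for $X,Y\succeq0$ and $r\ge1$. Taking $X=VWV$, $Y=W$ and $r=3/2$ yields $\|T\|_3^3\le\operatorname{Tr}(VW^{3/2}VW^{3/2})$. By (3),
$$
\mathbb E_V|\operatorname{Tr}(V\Psi'V\Psi V\Psi)|\lesssim\frac{n_R^2}{DR^3}.\tag{13}
$$
Combining (9)–(13) and absorbing $\frac12\mathbb E\Gamma$,
$$
\mathbb E\Gamma\lesssim\frac Dk+\frac{\mathbb En_R}{DR^2}+\frac{\mathbb En_R^2}{DR^3}.\tag{14}
$$

**A lower bound on $\Gamma$.** Let $\Pi=\mathbf 1_{[-\eta/2,\eta/2]}(H)$, whose trace is $2N(\eta/2)$. Apply (8), then (2), and then $(H^2+\eta^2)^{-1}\succeq\frac4{5\eta^2}\Pi$:
$$
\Gamma\ge\frac\eta{8R}\operatorname{Tr}[\Pi V(H'^2+\eta^2)^{-1}V]
\ge\frac\eta{24R}\operatorname{Tr}[\Pi V(H^2+\eta^2)^{-1}V]
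\ge\frac{\operatorname{Tr}(\Pi V\Pi V)}{30\eta R}.
$$
By (3), $\mathbb E_V\Gamma\ge N(\eta/2)^2/(15D\eta R)$. Together with (14), this proves the lemma. ∎

*Proof of Theorem 1.* Let $\delta=D/\sqrt k$ and $R_0=\max\{R_*,1/\delta\}$, where $R_*\ge1$ is a universal constant chosen below. Define
$$
\Lambda=\sup_{t\ge R_0}\frac{(\mathbb E[N(t)^2])^{1/2}}t,
$$
which is finite because $N(t)\le D$. Grouping the singular values dyadically gives
$$
n_R\le2N(R)+2\sum_{\ell\ge0}2^{-3\ell/2}N(2^{\ell+1}R).
$$
By Minkowski's inequality, $(\mathbb En_R^2)^{1/2}\lesssim\Lambda R$ for $R\ge R_0$. So Lemma 8 gives, for $R\ge R_0$ and $1\le\eta\le R$,
$$
\mathbb E[N(\eta/2)^2]\le C_1\eta R\,\big(\delta^2+\Lambda\delta+\Lambda^2/R_*\big),\tag{15}
$$
where $C_1\ge1$ is universal and does not depend on $R_*$.

First take $\eta=R=2t$ and the supremum over $t\ge R_0$. This yields
$$\Lambda^2\le4C_1(\delta^2+\Lambda\delta+\Lambda^2/R_*).$$
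With $R_*=8C_1$ the last term is absorbed, and $\Lambda\lesssim\delta$. The theorem follows for $t\ge R_0$.

Now let $t<R_0$. If $R_0=R_*$, then $\mathbb EN(t)\le\Lambda R_*\lesssim\delta$. Otherwise $R_0=1/\delta$, and we use (15) with $\eta=2\max\{1,t\}$ and $R=2/\delta$. Since $N$ is integer-valued,
$$
\mathbb EN(t)\le\mathbb E[N(\eta/2)^2]\lesssim\eta R\delta^2\lesssim(1+t)\delta.\qquad∎
$$

### A.2 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Decompose the complexification of $\ker S$ orthogonally into irreducible representations. All of them are nontrivial, and both $S_k$ and $\Pi_t$ are block diagonal. Replacing every $G_j$ by $G_jg$ preserves the law of the views and conjugates $\Pi_t$ by $\pi(g)$. By Schur's lemma, each block of $\mathbb E\Pi_t$ is scalar. The scalar is $\mathbb EN(kt)/D$, which Theorem 1 bounds. For the rank, take the trace at $t=0$. ∎

*Proof of Theorem 3.* For an irreducible $\rho$, write $A_\rho=\sum_{j\le k}\rho(G_j)$ and
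$$
\hat f(\rho,x)=\int(\pi(h)f)(x)\,\rho(h)^*\,\lambda(dh).
$$
Invariance of $\lambda$ gives
$$
\widehat{S_kf}(\rho,x)=k^{-1}A_\rho\,\hat f(\rho,x).\tag{16}
$$
There are countably many irreducible representations up to equivalence. Let $x$ range over a countable dense set. By the Peter–Weyl theorem, the resulting continuous maps $f\mapsto\hat f(\rho,x)$ separate the points of the Polish space $F$, so they generate its Borel $\sigma$-algebra. By (16), $S_k$ is injective whenever all the $A_\rho$ are invertible. For trivial $\rho$ we have $A_\rho=k$, and for nontrivial $\rho$ Theorem 1 gives
$$
\Pr(A_\rho\text{ is singular})\le C\dim\rho/\sqrt k.\tag{17}
$$

(a) Let $\Phi_r$ collect the first $r$ of these maps. Continuity of relative entropy along an increasing sequence of $\sigma$-algebras gives $\mathrm{KL}(\Phi_rQ\|\Phi_rP)\uparrow\mathrm{KL}(Q\|P)$. For fixed $r$, (16) and (17) show that, with probability tending to one, $\Phi_rf$ is a continuous function of $S_kf$. On that event, data processing gives
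$$\Delta_k\le\mathrm{KL}(Q\|P)-\mathrm{KL}(\Phi_rQ\|\Phi_rP).$$
Off it, $\Delta_k\le\Delta<\infty$. Let $k\to\infty$ and then $r\to\infty$.

(b) The image $\rho(\mathcal G)$ is a connected compact Lie group. The function $\det(U_1+\dots+U_k)$ is real analytic on $\rho(\mathcal G)^k$ and nonzero at $(I,\dots,I)$, so its zero set is Haar-null. Take a countable union over $\rho$ and $k$. An injective Borel map between Polish spaces preserves KL divergence.

(c) Sum (17) over the nontrivial $\rho$, and use $\Delta_k\le\Delta$ when $S_k$ is not injective. ∎

### A.3 Proofs of Theorem 4 and Proposition 5

Given the views, translating and rescaling $w$ changes the output of (1) by a known bijection. We may therefore take $\mu=0$ and $\sigma=1$.

The output reveals $Sw$, which is independent of $(I-S)w$ under $P$. By the chain rule, $\Delta$ and $\Delta_{k,\tau}$ are $Q$-averages of the corresponding quantities for the conditional laws of $(I-S)w$ given $Sw$. The same is true of the gradient term in (a). Conditioning preserves the hypotheses of (b) and (c), because the conditional precision matrix is a principal block of the precision matrix.

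We may thus assume $S=0$, so that $\Delta=\mathrm{KL}(Q\|P)$. Under $P$, the law of $w$ given the output $Y=S_kw+\tau Z$ is Gaussian with covariance
$$
M=\tau^2(S_k^\top S_k+\tau^2)^{-1}=\int_0^\infty\Pi_{\tau u}\,\frac{2u\,du}{(1+u^2)^2}.
$$
For $\tau=0$ this is read as $M=\Pi_0$. Corollary 2 gives $\mathbb EM\preceq C\varepsilon I$.

*Proof of Theorem 4.* (a) By the chain rule, $\Delta_{k,\tau}$ is the $Q$-average of $\mathrm{KL}(Q(\cdot\mid Y)\|P(\cdot\mid Y))$. The first conditional law has density proportional to $q$ with respect to the second.

The logarithmic Sobolev inequality (Gross, 1975) states that if $\gamma$ is Gaussian with possibly singular covariance $M$, and $d\nu\propto q\,d\gamma$, then
$$\mathrm{KL}(\nu\|\gamma)\le\tfrac12\mathbb E_\nu\langle\nabla\log q,M\nabla\log q\rangle.$$
Hence $\Delta_{k,\tau}\le\frac12\mathbb E_Q\langle\nabla\log q,M\nabla\log q\rangle$. Now average over the views.

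(b) Let $Q$ have mean $\hat w$ and covariance eigenvalues $v_i\ge a$. Then
$$
\mathbb E_Q\|\nabla\log q\|^2=\|\hat w\|^2+\sum_i\frac{(v_i-1)^2}{v_i},\qquad
2\Delta=\|\hat w\|^2+\sum_i(v_i-1-\log v_i).
$$
Since $v-1-\log v\ge(v-1)^2/(2\max\{1,v\})$, the first quantity is at most $4\Delta/a$. Apply (a).

(c) Put $h=s^2-1-\log s^2\ge0$. Both measures factor over $\ker S_k$ and its orthogonal complement, so
$$2\Delta_k=h\operatorname{Tr}\Pi_0+\langle\hat w,\Pi_0\hat w\rangle,\qquad2\Delta=hp+\|\hat w\|^2.$$
Apply Corollary 2. ∎

*Proof of Proposition 5.* We adapt the semigroup proof of entropic Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009). Assume $\tau>0$. Multiplying the output by $(S_kS_k^\top+\tau^2)^{-1/2}$ turns the channel into
$$
Y'=Bw+(I-BB^\top)^{1/2}Z,\qquad B=(S_kS_k^\top+\tau^2)^{-1/2}S_k,
$$
which preserves $P$ and satisfies $B^\top B=I-M$. Independence of the views gives $\mathbb ES_k^\top S_k=I/k$. By operator convexity of the inverse,
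$$
\mathbb EB^\top B\preceq(1+k\tau^2)^{-1}I.\tag{18}
$$

Let $Q_u$ be the law of $e^{-u}w+\sqrt{1-e^{-2u}}Z'$, where $w\sim Q$ and $Z'\sim P$ are independent. Let $q_u=dQ_u/dP$. De Bruijn's identity (Bakry et al., 2014, Chapter 5) states that
$$\mathrm{KL}(Q\|P)=\int_0^\infty\mathbb E_{Q_u}\|\nabla\log q_u\|^2\,du.$$
The channel commutes with this evolution: either order produces $e^{-u}Bw$ plus Gaussian noise of covariance $I-e^{-2u}BB^\top$. The image of $Q_u$ has $P$-density $r_u(y)=\mathbb E_Z\,q_u(B^\top y+M^{1/2}Z)$, and therefore
$$\nabla\log r_u(y)=\mathbb E_{Q_u}[B\nabla\log q_u\mid Y'=y].$$
De Bruijn's identity for the output and Jensen's inequality give
$$
\Delta-\Delta_{k,\tau}\le\int_0^\infty\mathbb E_{Q_u}\|B\nabla\log q_u\|^2\,du.
$$
By (18), the right side has expectation at most $\Delta/(1+k\tau^2)$. ∎

### A.4 Proof of Proposition 6

Fix the views. We have $\hat\Sigma=n^{-1}\sum_i\phi(X_i)\phi(X_i)^\top\to I$ almost surely, and $z_n=n^{-1/2}\sum_i\xi_i\phi(X_i)$ converges in law to $Z\sim\mathcal N(0,I)$.

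Least squares over any fixed $r$-dimensional subspace containing $f^*$ therefore has limit law $\chi_r^2$. This gives the values $p$ and $p^\circ$. Since $S_kf^*=f^*$, it also gives $\mathcal R_{\rm FA}=\mathbb E\operatorname{rank}S_k$, and Corollary 2 applies.

For DA, write $f^*=\langle w^*,\phi\rangle$. By invariance of $w^*$, the normal equations are
$$
\Big(\frac1k\sum_j\pi(G_j)^\top\hat\Sigma\,\pi(G_j)\Big)\sqrt n\,(\hat w-w^*)=S_k^\top z_n.
$$
The matrix on the left tends to $I$, so the limit law is that of $\|S_k^\top Z\|^2$. Finally $\mathbb ES_kS_k^\top=S+(I-S)/k$, which has trace $p^\circ+(p-p^\circ)/k$. ∎

## B Examples and Counterexamples

For even $k$, let $b_k=2^{-k}\binom k{k/2}\ge(2k)^{-1/2}$. This is the probability that $k$ random signs sum to zero.

**Failure of monotonicity.** Let $\mathcal G=\{\pm1\}$ act on $[-1,1]$. Take $f_w(x)=wx$, $P=\mathcal N(0,1)$ and $Q=\mathcal N(1,1)$. Then $\Delta=1/2$ and
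$$\Delta_k=\Delta\cdot\mathbf 1\{G_1+\dots+G_k=0\}.$$
Simple random walk is recurrent, so with probability one $\Delta_{k+1}<\Delta_k$ for infinitely many $k$.

**Sharpness of Theorems 1 and 4.** In the same example, $S_k$ is the mean of the signs and $\Delta_{k,\tau}/\Delta=\tau^2/(\tau^2+S_k^2)$, with $0/0=1$. Thus $\mathbb E\Delta_{k,\tau}\ge\frac12\Delta\Pr(|S_k|\le\tau)$. For even $k$, Stirling's formula shows that $kS_k$ takes each even value in $[-\sqrt k,\sqrt k]$ with probability $\gtrsim k^{-1/2}$. Hence
$$
\mathbb EN(t)\gtrsim\min\Big\{1,\frac{1+t}{\sqrt k}\Big\},\qquad
\mathbb E\Delta_{k,\tau}\gtrsim\min\{1,k^{-1/2}+\tau\sqrt k\}\,\Delta.
$$

**Sharpness of Corollary 2 and Theorem 3(c).** Let $\mathcal G=\mathbb Z_2^r$ act on itself, and let $k$ be even. Consider $f=\sum_\chi w_\chi\chi$, summed over the $m=2^r-1$ nontrivial characters. The nullity $\nu$ of $S_k$ counts the characters with $\sum_j\chi(G_j)=0$, so $\mathbb E\nu=mb_k$.

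Let $P$ make $w$ standard Gaussian, and let $Q$ be $P$ conditioned on $\prod_\chi w_\chi>0$. Then $\Delta=\log2$. Every proper subset of the coordinates has the same law under $P$ and $Q$, so $\Delta_k=\Delta\cdot\mathbf 1\{\nu>0\}$.

Distinct nontrivial characters are pairwise independent under $\lambda$, which gives $\mathbb E\nu^2\le mb_k+(mb_k)^2$. By Cauchy–Schwarz,
$$
\frac{\mathbb E\Delta_k}\Delta=\Pr(\nu>0)\ge\frac{mb_k}{1+mb_k}\ge\frac13\min\Big\{1,\frac m{\sqrt k}\Big\}.
$$
The prior here is Gaussian, so a dimension-free bound as in Theorem 4 requires some condition on the posterior.
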